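# Spatial Regression with Covariate Measurement Error: General Links, Rough Covariates, and Unspecified Error Distributions

Claude

*Autonomous unpublished manuscript*

**Summary.** Exposures in spatial epidemiology are often recorded with error, and validation data are seldom available. Huque, Bondell, Carroll, and Ryan (2016) obtained a root-$n$ consistent, asymptotically normal slope estimator when the regression is linear, the errors are Gaussian, and both the covariate and the residual spatial surface are splines of fixed dimension. We keep independent errors and the spline model for the residual surface. We allow any known smooth increasing link, a covariate that is only Hölder continuous with exponent $s$ on the unit square, and distributions restricted only through moments. If the measurement errors share an unknown distribution with all moments finite, root-$n$ normal inference is possible for every $s>0$. If their distributions vary across sites and only their first $r$ moments are known, we attain the rate $n^{-\min\{1/2,(2r+1)s/2\}}$ and show that it is minimax for well-separated sites. These last two results need determinant conditions on the link, which the log and logit links satisfy for every $r$. For those links, errors known only to have mean zero give the threshold $s=1/3$, below the threshold $1/2$ familiar from quadratic functionals. In the same minimax setting, we find the best asymptotic variance when $s>1/(2r+1)$ and $1/s$ is not an integer.

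**Key words:** Corrected estimating equation; Generalized linear model; Minimax rate; Padé approximation; Schwarzian derivative; Spatial smoothing.

## 1. Introduction

Studies of disease and place commonly relate a binary or count outcome to an exposure, such as deprivation or pollution, that is measured imprecisely at each location. The quality of the measurements may differ between locations, and their error distribution is rarely known. Ignoring the error biases the estimated effect (Li et al., 2009). When the true exposure varies continuously, measurements at neighboring sites can be used to correct this bias.

Huque et al. (2016) developed this idea with penalized splines. Their Theorem 1 gives root-$n$ asymptotic normality for a linear model with Gaussian errors of constant variance, provided that the covariate and the residual surface are exactly finite spline expansions. They identified smoothness of the covariate as the critical assumption and left non-Gaussian outcomes for future work.

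Szpiro and Paciorek (2013) and Alexeeff et al. (2016) give other corrections for linear outcome models. The closest work on nonlinear spatial models is by Schennach and Starck (2025), who use neighbors as repeated measurements. They allow nonclassical errors, but their theory relies on stationarity, mixing, injectivity of certain operators, and high-level conditions on a sieve likelihood. Datta and Stein (2025) and Huang (2026) address a different obstacle, a residual surface that is an infinite-dimensional confounding field.

General semiparametric methods can also be applied. Standard two-step theory requires the covariate to be estimated faster than $n^{-1/4}$ (Newey, 1994; Chernozhukov et al., 2018), which in the plane means smoothness $s>1$. Higher-order corrections for quadratic and related functionals reach $s>1/2$, and this threshold is sharp for those problems (Bickel and Ritov, 1988; Robins et al., 2008; Cai et al., 2009). Estimating equations that are insensitive to a nuisance parameter to arbitrary order are available when the likelihood is specified (Waterman and Lindsay, 1996; Bonhomme et al., 2024); see also Mackey et al. (2018). With identically distributed errors, certain links, including the logit, admit exact equations based on instruments or replicates (Buzas, 1997; Huang and Wang, 2001).

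This article asks how smooth the covariate must be when the link is general and no likelihood is specified. For a common unknown error distribution with enough moments, any positive Hölder exponent suffices. For site-specific distributions with $r$ known moments, the threshold for root-$n$ estimation is $s=1/(2r+1)$. Its sufficiency requires a determinant condition on the link. Its necessity requires a second such condition and well-separated sites. To our knowledge these results are new. The gain comes from the independence of the outcome and the measurement error, which allows a rational approximation to the link to be corrected exactly for error.

Section 2 gives the model, the estimator, and the two theorems. Section 3 applies them to common outcome models, and Section 4 discusses their limits. Proofs are in the Appendix.

## 2. Model

Let $S_1,\dots,S_n$ be fixed sites in $[0,1]^2$, in any arrangement. At site $i$ we observe $(Y_i,W_i)$, where

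$$E(Y_i)=\mu(\eta_i),\qquad \eta_i=\beta X_i+G_1(S_i),\qquad G_1(S_i)=B_i^{T}\gamma, \tag{1}$$

$$W_i=X_i+U_i,\qquad E(U_i)=0. \tag{2}$$

The $X_i$ are unknown constants. The known vector $B_i$ has fixed length and contains the spline basis at $S_i$, along with any error-free covariates. The variables $Y_1,\dots,Y_n,U_1,\dots,U_n$ are mutually independent. Write $\theta=(\beta,\gamma^T)^T$ and $Z_i=(X_i,B_i^T)^T$.

Fix $s\in(0,1]$, an integer $r\ge1$, and a constant $L$. We assume:

- **(A1)** The function $\mu$ is known and infinitely differentiable on $\mathbb R$, with $\mu'>0$.
- **(A2)** $|X_i|\le L$ and $|X_i-X_j|\le L\|S_i-S_j\|^s$.
- **(A3)** $\|\theta\|\le L$, $\|B_i\|\le L$, and the eigenvalues of $n^{-1}\sum_iZ_iZ_i^T$ are at least $1/L$.
- **(A4)** $E(Y_i^4)\le L$, $\operatorname{var}(Y_i)\ge1/L$, and $E(U_i^{4r})\le L$.

The estimator uses $L$ only as a known bound on $|X_i|$ and $\|\theta\|$. Define

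$$a_k(\eta)=\mu^{(k)}(\eta)/k!,\qquad H_r(\eta)=\det\{a_{j+k-1}(\eta)\}_{j,k=1}^{r}.$$

We consider two alternative assumptions on the measurement errors.

- **(K$_r$) Known moments.** The first $r$ moments of each $U_i$ are known, and $H_r$ has no real zero.
- **(C$_r$) Common moments.** The moments of $U_i$ of orders $2,\dots,r$ are unknown but do not depend on $i$.

In both cases, all other features of the distributions may vary freely across sites. Since $H_1=\mu'$, neither assumption adds anything to the model when $r=1$. Gaussian errors with a common unknown variance satisfy (C$_r$) for every $r$.

### 2.1. Identifiability

Condition (A3) keeps the covariate away from the span of the basis. If instead $X_i=B_i^Tg$ for all $i$, then $(\beta+t,\gamma-tg)$ gives the same means for every $t$. Unequal numbers of knots, the device suggested by Huque et al. (2016), do not by themselves exclude this, because one spline space can contain the other. For the same reason, $G_1$ cannot be an arbitrary Hölder function of exponent $s$.

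### 2.2. Parameter Estimation

*Step 1: approximate the link by a ratio of polynomials.* Under (K$_r$), choose an integer $\kappa$ with $2\le\kappa\le2r+1$ and uniformly bounded constants $d_{ik}$. Let $P(v;\eta)$ and $Q(v;\eta)$ be the polynomials in $v$, of degree at most $r$, such that $Q(0;\eta)=1$ and

$$Q(v;\eta)\mu(\eta+v)-P(v;\eta)=\sum_{k=\kappa}^{2r}d_{ik}v^k+O(v^{2r+1}). \tag{3}$$

Matching the powers $r+1,\dots,2r$ gives a linear system for $Q$ with determinant $\pm H_r(\eta)$. The lower powers then determine $P$. The pair is therefore unique and smooth in $\eta$. Our default is $\kappa=2r+1$, for which the sum is empty and $P/Q$ is the diagonal Padé approximant (Baker and Graves-Morris, 1996).

Under (C$_r$), set $\kappa=r+2$ and use $r$ pairs. For $k=0,\dots,r-1$, let

$$Q_k(v;\eta)=v^k-\frac{a_{r+1-k}(\eta)}{a_1(\eta)}\,v^r, \tag{4}$$

and let $P_k$ be the Taylor polynomial of degree $r$ of $Q_k(v;\eta)\mu(\eta+v)$ at $v=0$. The coefficient of $v^{r+1}$ in this product vanishes, so $Q_k\mu(\eta+v)-P_k=O(v^{\kappa})$.

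*Step 2: correct the polynomials for error.* For a polynomial $p$ of degree at most $r$ and a vector $\tau=(\tau_2,\dots,\tau_r)$, put $p^\tau=p+\sum_{j=2}^r\tau_jp^{(j)}$. Let $\tau_i(\beta)$ be the solution of

$$\Big(1+\sum_{j=2}^r\tau_jt^j\Big)\Big(1+\sum_{j=2}^r\frac{\beta^jE(U_i^j)}{j!}t^j\Big)=1+O(t^{r+1}). \tag{5}$$

Taylor's formula gives $E\,p^{\tau_i(\beta)}(v+\beta U_i)=p(v)$. This is the usual correction in polynomial measurement error models (Cheng and Schneeweiss, 1998). For a trial value $\xi$ of $X_i$, define

$$\psi_i(\xi;\vartheta)=Y_i\,Q^\tau\{\beta(W_i-\xi);\eta\}-P^\tau\{\beta(W_i-\xi);\eta\},\qquad \eta=\beta\xi+B_i^T\gamma. \tag{6}$$

Under (K$_r$), the parameter is $\vartheta=\theta$, and $\tau=\tau_i(\beta)$ is a known function of it. Under (C$_r$), the parameter is $\vartheta=(\theta,\tau)$, and $\psi_i=(\psi_{i0},\dots,\psi_{i,r-1})^T$ has one component for each pair.

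At the true parameter, independence of $Y_i$ and $U_i$ shows that (6) has mean $Q(v;\eta)\mu(\eta+v)-P(v;\eta)$, with $v=\beta(X_i-\xi)$. Consequently,

$$E\,\psi_i(\xi;\vartheta)=O(|\xi-X_i|^\kappa). \tag{7}$$

*Step 3: replace $\xi$ using neighboring sites.* Order the sites along the Hilbert space-filling curve, in the manner of Platzman and Bartholdi (1989). Divide the list into consecutive *blocks* of between $m$ and $2m$ sites, where $2\kappa\le m\le\log n$. Give the blocks two alternating colors. Group consecutive blocks into *cells* of between $n^{1/3}$ and $3n^{1/3}$ sites.

Let $\hat X_i$ be the mean of $W_j$ over the sites of the opposite color in the cell of $i$, truncated to $[-L,L]$. It is constant within a block. For $i$ in block $b$, let $N_{ik}$ be the average of $\prod_{j\in I}(W_j-\hat X_i)$ over all $k$-element subsets $I$ of $b\setminus\{i\}$, with $N_{i0}=1$. Set

$$\Psi_i(\vartheta)=\sum_{k=0}^{2\kappa-1}\frac{N_{ik}}{k!}\,\partial_\xi^k\psi_i(\hat X_i;\vartheta). \tag{8}$$

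Estimating Taylor terms by products of distinct observations is a standard higher-order device (Robins et al., 2008). Expression (8) is also the polar form of a Taylor polynomial (Ramshaw, 1989). We show that its leading bias is governed by the variation of $X$ within a block.

*Step 4: solve the estimating equation.* Choose nonrandom weights $\omega_i$ bounded away from zero and infinity, with default $\omega_i=1$. Under (K$_r$), let $M_i(x)=\omega_i(x,B_i^T)^T$. Under (C$_r$), let $M_i(x)$ be the block diagonal matrix formed from this column and $I_{r-1}$. The estimating equation is

$$F_n(\vartheta)=n^{-1}\sum_{i=1}^nM_i(\hat X_i)\Psi_i(\vartheta)=0. \tag{9}$$

For a starting value, let $\tilde\theta$ minimize $\sum_i\{Y_i-\mu(\beta\hat X_i+B_i^T\gamma)\}^2$ over $\|\theta\|\le L$. Under (C$_r$), obtain $\tilde\tau$ from (5) using $\tilde\beta$ and the sample moments of $W_i-\hat X_i$. The estimator $\hat\vartheta$ is the root of (9) nearest to $\tilde\vartheta$, with ties broken measurably. If there is no root, take $\hat\vartheta=\tilde\vartheta$.

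### 2.3. Asymptotic Theory

At the true parameter, define

$$J_n=-n^{-1}\sum_iM_i(X_i)E\,\partial_\vartheta\psi_i(X_i;\vartheta),\qquad \Sigma_n=n^{-1}\sum_i\operatorname{var}\{M_i(X_i)\psi_i(X_i;\vartheta)\},$$

and $\sigma_n^2=(J_n^{-1}\Sigma_nJ_n^{-T})_{11}$.

**Theorem 1.** *Assume model (1)–(2), conditions (A1)–(A4), and either (K$_r$) or (C$_r$). The following hold uniformly over the sites, parameters, and distributions satisfying these assumptions.*

*(a) $\hat\beta-\beta=O_p\{n^{-1/2}+(m/n)^{\kappa s/2}\}$.*

*(b) If $s>1/\kappa$ and $m\to\infty$, then*

$$n^{1/2}(\hat\beta-\beta)/\sigma_n\xrightarrow{d}N(0,1). \tag{10}$$

*Here $\sigma_n$ is bounded away from zero and infinity, and the estimate in Section 2.4 satisfies $\hat\sigma_n/\sigma_n\to1$ in probability.*

*(c) For the identity link with $r=1$, $\kappa=3$, and $m\to\infty$, the conclusions of (b) hold for every $s>0$.*

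In particular, suppose that the errors share an unknown distribution with all moments finite. Given any $s>0$, we may use (C$_r$) with $r+2>1/s$, and (10) then holds for every link satisfying (A1). The value $\beta=0$ is included.

We next show that the results under (K$_r$) cannot be improved in general. Call the sites *well separated* if $\|S_i-S_j\|\ge c_0n^{-1/2}$ for all $i\ne j$ and some fixed $c_0>0$, as on a lattice.

A *reference model* is a sequence of models satisfying (A1)–(A4) with $L/2$ in place of $L$, with fixed $\theta$ and $\beta\ne0$. We also require the matrices $\{E(U_i^{j+k})\}_{j,k=0}^r$ to have eigenvalues bounded away from zero. Gaussian errors with variances bounded away from zero meet this requirement.

Let $\mathcal N_n(\delta)$ contain all models satisfying (A1)–(A4) for which:

- the first $r$ error moments equal their reference values;
- $\theta$ and every $X_i$ are within $\delta$ of their reference values;
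- the density of each $(Y_i,W_i)$ relative to its reference law lies in $[1-\delta,1+\delta]$.

Thus binary outcomes remain binary throughout $\mathcal N_n(\delta)$. At the reference model, let $V_i$ be the minimum of $\operatorname{var}\psi_i(X_i;\theta)$ over the constants $d_{ik}$ in (3), and put

$$\mathcal I_n=n^{-1}\sum_i\frac{\mu'(\eta_i)^2}{V_i}Z_iZ_i^T,\qquad \sigma_{*n}^2=(\mathcal I_n^{-1})_{11}.$$

**Theorem 2.** *Assume (K$_r$) and well-separated sites. Fix a reference model and $\delta>0$, and let $T_n$ be any sequence of estimators.*

*(a) If $H_{r+1}$ has no real zero, there is a constant $c>0$, not depending on $T_n$, such that*

$$\liminf_n\sup_{\mathcal N_n(\delta)}\Pr\Big(|T_n-\beta|\ge c\,n^{-\min\{1/2,\,(2r+1)s/2\}}\Big)\ge\frac14. \tag{11}$$

*The estimator with $\kappa=2r+1$ and fixed $m$ attains this rate.*

*(b) If $1/\kappa<s<1/(\kappa-1)$ for some $\kappa\in\{2,\dots,2r+1\}$, then for every $x>0$,*

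$$\liminf_n\sup_{\mathcal N_n(\delta)}\Pr\big(n^{1/2}|T_n-\beta|>x\sigma_{*n}\big)\ge2\Phi(-x),$$

*where $\Phi$ is the standard normal distribution function. Take the minimizing $d_{ik}$ and $\omega_i=\mu'(\eta_i)/V_i$ at the reference model, and let $m\to\infty$. Then (10) holds with $\sigma_n/\sigma_{*n}=1+O(\delta)$ on $\mathcal N_n(\delta)$.*

*(c) Let $r=1$, and suppose that the reference values $|\mu''(\eta_i)|$ are bounded away from zero. If $\mathcal N_n(\delta)$ is enlarged to allow dependence between $Y_i$ and $U_i$ at the same site, then (11) holds with the rate $n^{-\min(1/2,s)}$.*

By part (c), a method that uses only the two mean equations (1) and (2) cannot be root-$n$ consistent in this setting when $s<1/2$. Using the independence of $Y_i$ and $U_i$ lowers the threshold to $1/3$.

### 2.4. Estimating the Standard Error of $\hat\beta$

Let

$$\hat J=-n^{-1}\sum_iM_i(\hat X_i)\,\partial_\vartheta\psi_i(\hat X_i;\hat\vartheta),\qquad \hat\Sigma=n^{-1}\sum_i\{M_i(\hat X_i)\psi_i(\hat X_i;\hat\vartheta)\}^{\otimes2},$$

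where $u^{\otimes2}=uu^T$, and put $\hat\sigma_n^2=(\hat J^{-1}\hat\Sigma\hat J^{-T})_{11}$. Under Theorem 1(b), Wald intervals with standard error $n^{-1/2}\hat\sigma_n$ have their nominal asymptotic coverage. No variance model is needed.

### 2.5. Smoothing Parameter Selection

Under (K$_r$), the default estimator does not require knowledge of $s$. A fixed block size gives the rate in (11) for all $s$ simultaneously. The choice $m=\lfloor\log n\rfloor$ gives (10) for all $s>1/(2r+1)$ and loses at most a logarithmic factor elsewhere. Under (C$_r$), a lower bound on $s$ is needed to choose $r$. The weights affect precision but not validity.

## 3. Application to Common Outcome Models

### 3.1. Linear Regression

For the identity link with $r=1$ and $\kappa=3$, we have $\Psi_i=Y_i-\beta W_i-B_i^T\gamma$. The method reduces to ordinary split-sample instrumental variable estimation. With unit weights and constant variances $\sigma_\epsilon^2$ and $\sigma_u^2$,

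$$\sigma_n^2=\frac{\sigma_\epsilon^2+\beta^2\sigma_u^2}{n^{-1}\|X_\perp\|^2},$$

where $X_\perp$ is the vector of residuals from regressing $X_i$ on $B_i$. A thin plate spline is Lipschitz on the square. This case therefore covers the setting of Huque et al. (2016) on a bounded region whenever (A3) holds.

### 3.2. Binary and Count Outcomes

For $r=1$ and $\kappa=3$, function (6) is

$$\psi_i=\{Y_i-\mu(\eta)\}\Big\{1-\frac{\mu''(\eta)}{2\mu'(\eta)}\beta(W_i-\xi)\Big\}-\mu'(\eta)\beta(W_i-\xi).$$

The determinant in Theorem 2(a) is $H_2=(\mu')^2\mathcal S/6$, where $\mathcal S=\mu'''/\mu'-\tfrac32(\mu''/\mu')^2$ is the Schwarzian derivative. Direct calculation gives the following values.

| Link | $\mathcal S(\eta)$ |
|---|---|
| Log or logit | $-1/2$ |
| Probit | $-1-\eta^2/2$ |
| Complementary log-log | $-(1+e^{2\eta})/2$ |

None of these vanishes. For all four links, with well-separated sites and errors known only to have mean zero, uniform root-$n$ estimation is possible exactly when $s\ge1/3$.

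The range between $1/3$ and $1/2$ is relevant in practice. Sample paths of a Gaussian field with exponential covariance are Hölder continuous of every order below $1/2$, but not of order $1/2$.

For $r=1$, the variance in Theorem 2(b) is explicit. Writing $Q(v)=1+qv$, we have

$$\operatorname{var}\psi_i(X_i;\theta)=\operatorname{var}(Y_i)+\beta^2\mu'(\eta_i)^2\operatorname{var}(U_i)+q^2\beta^2\operatorname{var}(Y_i)\operatorname{var}(U_i).$$

When $1/2<s<1$, the coefficient $q$ is free and the optimum is $q=0$. When $1/3<s<1/2$, it must equal $-\mu''(\eta_i)/\{2\mu'(\eta_i)\}$. The last term is then an unavoidable cost of roughness.

The log and logit links satisfy the determinant conditions for every $r$. To see this, note that $H_{r+1}(\eta)=0$ would give polynomials $P$ and $Q\ne0$, of degree at most $r$, with $Q\mu(\eta+v)-P=O(v^{2r+2})$. For the log link, the left side solves $\partial_v^{r+1}(\partial_v-1)^{r+1}f=0$ with zero initial conditions. It therefore vanishes identically, which forces $P=Q=0$. For the logit link, multiply by $1+e^{\eta+v}$ and apply the same argument to $(Q-P)e^{\eta+v}-P$. For these links, knowing the error variance at each site lowers the threshold from $1/3$ to $1/5$.

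## 4. Discussion

Root-$n$ inference without validation data does not require a linear outcome model, Gaussian errors, or a spline representation of the covariate. The smoothness that it does require depends on what is known about the errors.

Several restrictions remain. The residual surface has fixed dimension, and the errors are independent across sites. The lower bounds concern well-separated sites and outcomes specified only through their means. The latter is no restriction for binary data, but an exact Poisson assumption could permit better rates. The weights attaining the variance bound depend on the reference model, so that efficiency statement is local.

We have not determined the best variance when $1/s$ is an integer. For (C$_r$) with $r\ge2$, we do not claim that the variance or the order $\kappa=r+2$ is optimal. The results are asymptotic, and finite-sample performance has not been studied here.

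## Appendix

We argue along an arbitrary sequence of models satisfying the assumptions, which gives uniformity. Constants $C$ do not depend on $i$ or $n$, and $n$ is large. Trial parameter values carry primes, and an omitted parameter argument means the true value.

On bounded sets of $(\xi,\vartheta')$, the function $\psi_i$ and its derivatives of any fixed order are bounded by

$$\mathcal E_i=C(1+|Y_i|)(1+|U_i|^r),\qquad E(\mathcal E_i^4)\le C. \tag{A.1}$$

This justifies differentiation under expectations.

### A.1. Blocks and the Preliminary Smoother

For a set $b$ of sites, let $\operatorname{osc}(b)=\max_{i,j\in b}|X_i-X_j|$. For a block, let $D_b=\max_{i\in b}|\hat X_i-X_i|$. Then $\operatorname{osc}(b)\le2D_b\le4L$.

**Lemma 1.** *Summing over blocks,*

$$n^{-1}\sum_b|b|\,E(D_b^2)\le Cn^{-s/3},$$

$$n^{-1}\sum_b|b|\,\{\operatorname{osc}(b)^\kappa+E(D_b^{2\kappa})\}\le C\{(m/n)^{\kappa s/2}+n^{-2/3}\}.$$

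*Proof.* The Hilbert curve is a surjection $f:[0,1]\to[0,1]^2$ with $\|f(t)-f(t')\|^2\le C|t-t'|$. The sites are ordered by chosen preimages. Hence any partition into runs $I$ of consecutive sites has $\sum_I\operatorname{diam}(I)^2\le C$. If each run has at most $N$ sites, then (A2) gives

$$\sum_I\frac{|I|}{n}\operatorname{osc}(I)^p\le C(N/n)^{\min(1,ps/2)}. \tag{A.2}$$

Here we use Jensen's inequality when $ps\le2$ and boundedness of the diameters otherwise.

Each color contains at least a fifth of the sites in each cell. The average error $\bar U$ entering $\hat X_i$ therefore satisfies $E(\bar U^2)\le Cn^{-1/3}$ and $E(\bar U^4)\le Cn^{-2/3}$. If $I$ is the cell containing $b$, then $D_b\le\min\{2L,\operatorname{osc}(I)+|\bar U|\}$. Since $2\kappa\ge4$,

$$D_b^2\le2\{\operatorname{osc}(I)^2+\bar U^2\},\qquad D_b^{2\kappa}\le C\{\operatorname{osc}(I)^{2\kappa}+\bar U^4\}.$$

Apply (A.2) to cells with $p=2$ and $p=2\kappa$, and to blocks with $p=\kappa$. The result follows because $n^{-2\kappa s/3}\le(m/n)^{\kappa s/2}$ and $m/n\le n^{-2/3}$. ∎

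### A.2. Expansion of the Estimating Function

Put $F_n^0=n^{-1}\sum_iM_i(X_i)\psi_i(X_i)$. Its summands are independent and, by (7), centered.

**Lemma 2.** *At the true parameter,*

$$E\|F_n-F_n^0\|\le C\{(m/n)^{\kappa s/2}+n^{-2/3}\}+Cn^{-1/2}(m^{-1/2}+n^{-s/6}).$$

*In the setting of Theorem 1(c), the first term can be omitted.*

*Proof.* It suffices to treat the blocks of one color. Condition on all data of the other color. The blocks under consideration are then independent, and $\hat X_i$ equals a fixed number $x$ on each block $b$. Define

$$\Gamma_b=\sum_{i\in b}\{M_i(x)\Psi_i-M_i(X_i)\psi_i(X_i)\}.$$

*Conditional mean.* Fix $i\in b$ and let $R(\xi)=E\psi_i(\xi)$. By (7), $R^{(k)}(X_i)=0$ for $k<\kappa$. Let $\mathcal T$ be the Taylor polynomial of $R$ at $x$, of degree $2\kappa-1$.

Write $e_k(y)$ for the average of $\prod_{j\in I}(X_j-y)$ over $k$-element subsets $I\subset b\setminus\{i\}$. Define a linear functional on polynomials of degree below $2\kappa$ by $\Lambda\{(\cdot-x)^k\}=e_k(x)$. By independence, the conditional mean of $\Psi_i$ is $\Lambda(\mathcal T)$, componentwise.

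Expanding the products gives

$$e_k(y)=\sum_{l=0}^k\binom kl(x-y)^{k-l}e_l(x),$$

so $\Lambda\{(\cdot-y)^k\}=e_k(y)$ for every $y$. Taking $y=X_i$,

$$\|\Lambda(\mathcal T)\|\le\sum_{k=0}^{2\kappa-1}\|\mathcal T^{(k)}(X_i)\|\operatorname{osc}(b)^k/k!.$$

For $k<\kappa$, Taylor's theorem gives

$$\|\mathcal T^{(k)}(X_i)\|=\|\mathcal T^{(k)}(X_i)-R^{(k)}(X_i)\|\le CD_b^{2\kappa-k}.$$

The remaining derivatives are bounded. The conditional mean of $\Gamma_b$ thus has norm at most

$$C|b|\{D_b^{2\kappa}+\operatorname{osc}(b)^\kappa\}. \tag{A.3}$$

In Theorem 1(c), $R\equiv0$ and this mean is zero.

*Conditional variance.* Put $\rho_b=D_b+m^{-1/2}$. Consider the average of all products of $k\ge1$ distinct factors $W_j-x$ from a set of at least $m-2$ sites in $b$, where $k<2\kappa$. Its conditional $L^2$ norm is at most $C\rho_b$. Indeed, in its second moment, a pair of disjoint subsets contributes at most $D_b^{2k}$. Overlapping pairs contribute at most $C$ each and form a fraction at most $C/m$ of all pairs.

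The Efron–Stein inequality bounds the variance of a function of independent variables by half the sum of the expected squared changes caused by resampling each variable (Steele, 1986). Resample $(Y_j,W_j)$, and call the new measurement $W_j^*$. By (A.1), independence, and the bound just proved, the $j$th summand of $\Gamma_b$ has $L^2$ norm at most $C\rho_b$. The same is therefore true of its change.

For $i\ne j$, the change in $N_{ik}$ is

$$\frac{k}{|b|-1}(W_j^*-W_j)N_{ij,k-1},$$

where $N_{ij,k-1}$ is the corresponding average over subsets of $b\setminus\{i,j\}$. For $k\ge2$, the factors $W_j^*-W_j$, $N_{ij,k-1}$, and $\partial_\xi^k\psi_i(x)$ are independent. Summing over $i$ gives a change of norm at most $C\rho_b$.

For $k=1$, the change is $W_j^*-W_j$ times the independent average

$$(|b|-1)^{-1}\sum_{i\ne j}M_i(x)\,\partial_\xi\psi_i(x).$$

This average has variance $O(1/m)$. Its mean is $O(D_b)$, because $R'(X_i)=0$ at each site. Each coordinate of $\Gamma_b$ therefore has conditional variance at most $C|b|\rho_b^2$.

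Sum these variances and the bounds (A.3) over blocks, take expectations, and apply Lemma 1. ∎

### A.3. Proof of Theorem 1

*Invertibility of $J_n$.* Under (K$_r$), $E\psi_i(X_i;\theta')=\mu(\eta_i)-\mu(Z_i^T\theta')$. Hence $J_n$ equals

$$K_n=n^{-1}\sum_i\omega_i\mu'(\eta_i)Z_iZ_i^T,$$

whose eigenvalues are bounded away from zero and infinity.

Under (C$_r$), define $\lambda_2,\dots,\lambda_r$ by writing the left side of (5), evaluated at $(\beta',\tau')$, as $1+\sum_j\lambda_jt^j+O(t^{r+1})$. These coefficients do not depend on $i$. The change of variables $(\theta',\tau')\mapsto(\theta',\lambda)$ has a bounded triangular Jacobian with unit diagonal, and the true parameter corresponds to $\lambda=0$.

For polynomials of degree at most $r$, we have $E\,p^{\tau'}(\beta'U_i)=p(0)+\sum_j\lambda_jp^{(j)}(0)$. Also, (4) gives

$$Q_k(0)=1(k=0),\qquad P_k-a_0Q_k=\sum_{j=k+1}^ra_{j-k}v^j.$$

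In the new coordinates, the derivatives at the truth are therefore

$$-\partial_\theta E\psi_{ik}(X_i)=1(k=0)\,\mu'(\eta_i)Z_i^T,\qquad -\partial_{\lambda_j}E\psi_{ik}(X_i)=1(j>k)\,j!\,a_{j-k}(\eta_i).$$

Thus $J_n$ becomes block upper triangular. Its first diagonal block is $K_n$. Its second is triangular, with diagonal entries $(k+1)!\,n^{-1}\sum_i\mu'(\eta_i)$ for $k=1,\dots,r-1$. So $J_n^{-1}$ is bounded in both cases.

*Bounds on $\sigma_n$.* The upper bound follows from (A.1). Let $\mathbf e$ denote the first coordinate vector, and put $\phi_i=\mathbf e^TJ_n^{-1}M_i(X_i)\psi_i(X_i)$. This variable is affine in $Y_i$. By the triangular structure and the values $Q_k(0)$, the coefficient of $Y_i$ has mean $\omega_i\mathbf e^TK_n^{-1}Z_i$. Conditioning on $W_i$ and using Jensen's inequality gives

$$\sigma_n^2=n^{-1}\sum_i\operatorname{var}(\phi_i)\ge(Ln)^{-1}\sum_i(\omega_i\mathbf e^TK_n^{-1}Z_i)^2\ge1/C.$$

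*Consistency of the starting value.* By Lemma 1, replacing $\hat X_i$ with $X_i$ changes the least squares criterion, divided by $n$, by $o_p(1)$ uniformly in $\theta'$. Apart from a term free of $\theta'$, the resulting criterion is

$$n^{-1}\sum_i\{\mu(\eta_i)-\mu(Z_i^T\theta')\}^2+2n^{-1}\sum_i\{Y_i-\mu(\eta_i)\}\{\mu(\eta_i)-\mu(Z_i^T\theta')\}.$$

The first term is at least $\|\theta'-\theta\|^2/C$. The second is $o_p(1)$ pointwise and has an $O_p(1)$ Lipschitz constant, so it is uniformly $o_p(1)$. Hence $\tilde\theta-\theta=o_p(1)$. Under (C$_r$), Lemma 1 and (A4) also give consistency of the sample moments of $W_i-\hat X_i$, and hence of $\tilde\tau$.

*The root.* Condition on the other color, as in Lemma 2. For $k\ge1$, the conditional mean of $N_{ik}$ is $O(D_b)$. The conditional mean of $M_i(\hat X_i)\partial_\vartheta\Psi_i$ is therefore $M_i(X_i)E\partial_\vartheta\psi_i(X_i)+O(D_b)$. The sum of these variables over a block has conditional variance $O(m^2)$. Lemma 1 and $m/n\to0$ imply

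$$\partial_\vartheta F_n(\vartheta)=-J_n+o_p(1).$$

By (A.1), the second derivatives of $F_n$ are $O_p(1)$ uniformly on the unit ball about $\vartheta$. Lemma 2 gives $F_n(\vartheta)=o_p(1)$.

Fix $\varepsilon>0$. These facts show that there is a fixed radius such that, with probability at least $1-\varepsilon$ for large $n$, the map $\vartheta'\mapsto\vartheta'+J_n^{-1}F_n(\vartheta')$ sends the ball of that radius about $\vartheta$ into itself and has Lipschitz constant at most $1/2$ there. The ball then contains exactly one root, within $2\|J_n^{-1}F_n(\vartheta)\|$ of $\vartheta$. Since $\tilde\vartheta$ is consistent, this root is $\hat\vartheta$ outside an event of vanishing probability. Taylor expansion now gives

$$\hat\vartheta-\vartheta=\{J_n+o_p(1)\}^{-1}F_n(\vartheta).$$

Since $F_n^0=O_p(n^{-1/2})$, Lemma 2 proves (a). Under (b) or (c), it gives

$$n^{1/2}(\hat\beta-\beta)=n^{-1/2}\sum_i\phi_i+o_p(1).$$

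The $\phi_i$ are independent and centered, with bounded fourth moments. Lyapunov's theorem proves (10).

*The standard error.* Replacing $(\hat X_i,\hat\vartheta)$ with $(X_i,\vartheta)$ changes $\hat J$ and $\hat\Sigma$, with probability tending to one, by at most

$$Cn^{-1}\sum_i\mathcal E_i^2\big(|\hat X_i-X_i|+\|\hat\vartheta-\vartheta\|\big).$$

This is $o_p(1)$ by the Cauchy–Schwarz inequality, (A.1), and Lemma 1. Chebyshev's inequality then gives $\hat J-J_n=o_p(1)$ and $\hat\Sigma-\Sigma_n=o_p(1)$. ∎

### A.4. Proof of Theorem 2

We hide small perturbations at individual sites by matching moments, a method used for variance estimation by Wang et al. (2008). Here we also perturb the error laws, so that the data distribution depends on only finitely many moments of the perturbation. Unprimed quantities and expectations refer to the reference model. All bounds are uniform in the site index, which we often omit.

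*A family of perturbations.* Let $A_j$ be the polynomial $u^j$ corrected with $\tau_i(1)$, so that $EA_j(z+U)=z^j$. The Gram matrices of $A_0(U),\dots,A_r(U)$ and of $1,Y-\mu(\eta_i)$ are bounded and have bounded inverses. Inverting them gives polynomials $\bar\chi_1,\dots,\bar\chi_r$ in $U$, of degree at most $r$, and an affine function $\bar\chi$ of $Y$, such that

$$E\{\bar\chi_jA_k(U)\}=1(j=k)\quad(0\le k\le r),\qquad E\bar\chi=0,\qquad E(\bar\chi Y)=1. \tag{A.4}$$

By (A4), restricting the respective Gram integrals to $|U|\le\log n$ and $|Y|\le\log n$ changes them by $o(1)$. Inverting the restricted matrices gives truncated polynomials $\chi_j$ and $\chi$ that satisfy (A.4) exactly. They are bounded by $C\log^rn$ and differ from the barred functions by $o(1)$ in $L^2$.

Put $\Delta_{\theta'}(z)=\mu\{\beta'(X_i+z)+B_i^T\gamma'\}-\mu(\eta_i)$, and define

$$\ell_{\theta'}(z)=\{1+\Delta_{\theta'}(z)\chi(Y)\}\Big\{1+\sum_{j=1}^rz^j\chi_j(W-X_i)\Big\}. \tag{A.5}$$

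Let $h=Lc_0^sn^{-s/2}/4$. For $|z|\le h$ and $\|\theta'-\theta\|=O(h)$, expression (A.5) is a density relative to the reference law and is uniformly $1+o(1)$.

Under this density, $Y$ and $W$ are independent, and $Y$ has mean $\mu\{\beta'(X_i+z)+B_i^T\gamma'\}$. Moreover, $A_k(W-X_i)$ has mean $z^k$ for $k\le r$. The new error $W-X_i-z$ therefore has the prescribed first $r$ moments.

By separation, any choice $|z_i|\le h$ preserves (A2). The margin between $L/2$ and $L$ preserves (A3) and (A4). These models thus belong to $\mathcal N_n(\delta)$ for large $n$. We draw the $z_i$ independently at random, and use the fact that an error probability under a mixture is at most its supremum over $\mathcal N_n(\delta)$.

Let $\Pi$ be uniform on the $2r+2$ points $hl/(2r+1)$, $l=0,\dots,2r+1$. For a signed measure $\nu$ on these points, the moments $\alpha_k=\int z^k\,d\nu$, $0\le k\le2r+1$, can be prescribed freely. Inverting a fixed Vandermonde matrix bounds its total variation:

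$$\|\nu\|\le C\max_kh^{-k}|\alpha_k|. \tag{A.6}$$

*Part (a).* Take $\theta'=\theta+\varepsilon h^{2r+1}\mathbf e$. We seek $\nu$ with $\alpha_0=\dots=\alpha_r=0$ and

$$\int z^j\Delta_\theta\,d\nu=\int z^j(\Delta_{\theta'}-\Delta_\theta)\,d\Pi,\qquad j=0,\dots,r. \tag{A.7}$$

The right sides are $O(\varepsilon h^{2r+1})$. By Taylor's theorem, the left sides equal

$$\sum_{k=r+1}^{2r+1}a_{k-j}(\eta_i)\beta^{k-j}\alpha_k+O(h^{2r+2}\|\nu\|).$$

The leading matrix has a bounded inverse, since its determinant is $\pm H_{r+1}(\eta_i)$ times a power of $\beta$. The remainder is linear in $\alpha$ and is $O(h\|\alpha\|)$ by (A.6). Thus (A.7) has a solution with $\|\alpha\|\le C\varepsilon h^{2r+1}$ and $\|\nu\|\le C\varepsilon$.

For small fixed $\varepsilon$, the measure $\Pi+\nu$ is a probability measure. Equations (A.5) and (A.7) give

$$\int\ell_\theta\,d(\Pi+\nu)=\int\ell_{\theta'}\,d\Pi.$$

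The two mixtures yield exactly the same distribution for all the data, while their slopes differ by $\varepsilon h^{2r+1}$. Under one of them, $T_n$ errs by at least half this amount with probability at least $1/2$.

For the rate $n^{-1/2}$, take $z_i=0$ and compare $\theta$ with $\theta+\varepsilon n^{-1/2}\mathbf e$. The chi-squared divergence is $O(\varepsilon^2/n)$ at each site. For small $\varepsilon$, the joint laws are within $1/2$ in total variation. Under one of them, the error is at least $\varepsilon n^{-1/2}/2$ with probability at least $1/4$. This proves (11), and attainment follows from Theorem 1(a).

*Part (b).* Let $\ell_k$ be the coefficient of $z^k$ in the Taylor expansion of $\ell_\theta(z)$. Define $\bar\ell_\theta$ and $\bar\ell_k$ in the same way using the barred functions.

Let $\mathcal F$ be the span of $U^j$ and $YU^j$, $0\le j\le r$. It contains $\bar\chi$ and all the $\bar\ell_k$. Since $\beta\ne0$, each $\phi\in\mathcal F$ can be written uniquely as $YQ^\tau(\beta U)-P^\tau(\beta U)$, with $\tau=\tau_i(\beta)$ and $P,Q$ of degree at most $r$. By (A.4),

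$$E\{\phi\,\bar\ell_\theta(z)\}=Q(\beta z)\mu(\eta_i+\beta z)-P(\beta z),\qquad E(\phi\bar\chi)=Q(0).$$

As the $d_{ik}$ vary, $\psi_i(X_i)$ therefore ranges over exactly those $\phi\in\mathcal F$ that are orthogonal to $\bar\ell_0,\dots,\bar\ell_{\kappa-1}$ and satisfy $E(\phi\bar\chi)=1$.

Let $\bar g=\bar\chi+\sum_{k=1}^{\kappa-1}\alpha_k\bar\ell_k$ be the residual of $\bar\chi$ after projection on these functions. No constant is needed, because $\bar\ell_0=1$ and the other functions are centered. Every admissible $\phi$ has $E(\phi\bar g)=1$, so $\bar g\ne0$, and $\bar g/E(\bar g^2)$ is itself admissible. The Cauchy–Schwarz inequality gives

$$E(\bar g^2)=1/V_i. \tag{A.8}$$

Also $1/C\le V_i\le C$. The lower bound follows from $\operatorname{var}\psi_i(X_i)\ge\operatorname{var}(Y_i)$, and the upper bound from taking $d_{ik}=0$.

We claim that the $\alpha_k$ are bounded. Set $\alpha_k=0$ for $k=0$ and for $k\ge\kappa$. For $j=1,\dots,r$, the inner products of $\bar g-\bar\chi$ with $A_j(U)$ and with $\{Y-\mu(\eta_i)\}A_j(U)$ are, respectively,

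$$\alpha_j\qquad\text{and}\qquad\sum_{k=j+1}^{2r}a_{k-j}(\eta_i)\beta^{k-j}\alpha_k.$$

These inner products are bounded. The resulting linear system for $\alpha_1,\dots,\alpha_{2r}$ has a bounded inverse because $H_r$ has no zero. This proves the claim.

Let $\nu_i$ have these moments. By (A.6) and $(\kappa-1)s<1$, we have $\|\nu_i\|\le Ch^{1-\kappa}=o(n^{1/2})$. Taylor expansion through order $2r+1$ gives

$$\int\ell_\theta\,d\nu_i=g_i+o(1),\qquad g_i=\chi+\sum_{k=1}^{\kappa-1}\alpha_k\ell_k,$$

in the supremum norm. The $g_i$ are bounded by a power of $\log n$, and $E(g_i^2)=1/V_i+o(1)$ by (A.8).

Put $u=\mathcal I_n^{-1}\mathbf e/\sigma_{*n}$ and $w_i=\mu'(\eta_i)Z_i^Tu$. These are bounded, and $n^{-1}\sum_iw_i^2/V_i=1$. For fixed real $t$, define

$$\theta_t=\theta+tn^{-1/2}u,\qquad \Pi_{it}=\Pi+tn^{-1/2}w_i\nu_i,\qquad p_{it}=\int\ell_{\theta_t}\,d\Pi_{it}.$$

For large $n$, each $\Pi_{it}$ is a probability measure. For $|z|\le h$,

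$$\Delta_{\theta_t}(z)-\Delta_\theta(z)=tn^{-1/2}\{w_i+O(h)\}.$$

Furthermore, $p_{i0}-1$ is bounded by $h$ times a power of $\log n$. It follows that, in the supremum norm,

$$\zeta_{it}:=p_{it}/p_{i0}-1=tn^{-1/2}\{w_ig_i+o(1)\}.$$

Under the mixture with $t=0$, the $\zeta_{it}$ are independent, centered, and uniformly $o(1)$, and their variances sum to $t^2+o(1)$. Hence $\sum_i\zeta_{it}=t\sum_i\zeta_{i1}+o_p(1)$ and $\sum_i\zeta_{it}^2=t^2+o_p(1)$. Expanding the logarithm and applying Lindeberg's theorem gives

$$\sum_i\log(p_{it}/p_{i0})=t\sum_i\zeta_{i1}-t^2/2+o_p(1),\qquad \sum_i\zeta_{i1}\xrightarrow{d}N(0,1).$$

The mixtures are thus locally asymptotically normal with unit information. For such experiments, the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) states that every estimator $\hat t$ satisfies

$$\sup_{I\text{ finite}}\ \liminf_n\ \max_{t\in I}\ \Pr\nolimits_t(|\hat t-t|>x)\ge2\Phi(-x).$$

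The slope at $t$ is $\beta+tn^{-1/2}\sigma_{*n}$, so this proves the lower bound.

For attainment, the Gram matrix of the basis of $\mathcal F$ has a bounded inverse and $V_i\le C$. The optimal $P$ and $Q$ therefore have bounded coefficients, and the minimizing $d_{ik}$ are bounded. Theorem 1(b) applies with $\omega_i=\mu'(\eta_i)/V_i$. At the reference model, $J_n=\Sigma_n=\mathcal I_n$. By (A.1) and the density bound defining $\mathcal N_n(\delta)$, both matrices change by $O(\delta)$ over that set.

*Part (c).* Replace (A.5) with the density $1+\Delta_{\theta'}(z)\chi(Y)+z\chi_1(W-X_i)$. It preserves both mean equations and is allowed in the enlarged model. Take $\theta'=\theta+\varepsilon h^2\mathbf e$ and $\alpha_0=\alpha_1=\alpha_3=0$. The two mixtures agree provided that

$$\int\Delta_\theta\,d\nu=\int(\Delta_{\theta'}-\Delta_\theta)\,d\Pi.$$

The left side is $\{a_2(\eta_i)\beta^2+O(h^2)\}\alpha_2$, and the right side is $O(\varepsilon h^2)$. There is therefore a solution with $\|\nu\|\le C\varepsilon$. Since $h^2$ is of order $n^{-s}$, the arguments of part (a) complete the proof. ∎
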